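# A short proof of the R-linear convergence rate of a semi-smooth Newton type algorithm for 2D contact problems with Tresca friction

Claude

*Autonomous unpublished manuscript*

**Abstract** The subject of this note is the globally convergent algorithm of Kučera, Motyčková, and Markopoulos for discrete 2D contact problems with Tresca friction. Its R-linear convergence rate is given a short, self-contained proof under the original assumptions: a positive definite dual Hessian with the largest eigenvalue $\sigma_{\max}$, a feasible initial point, and a steplength in $(0,2\sigma_{\max}^{-1})$. The proof treats a gradient projection step as an unconstrained gradient step for a quadratic function that lies below the cost function on the feasible set. Short and long steps need not be distinguished. The resulting factor is the one known for the proximal gradient method, and it is at most the square of the original factor.

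**Keywords** Contact problem · Tresca friction · Semi-smooth Newton method · Gradient projection · Convergence rate

**Mathematics Subject Classification** 65K10 · 90C20 · 74M15

## 1 Introduction

After discretization and elimination of the displacements, a 2D contact problem with Tresca friction becomes the minimization of a strictly convex quadratic function subject to simple bounds. The semi-smooth Newton method acts on such problems as an active set strategy; see [1,9]. Kučera, Motyčková, and Markopoulos [10] derived from it Algorithm GISSNM, which alternates a gradient projection step with feasible conjugate gradient steps. Their main result [10, Theorem 3] is a global R-linear convergence rate for every steplength $\rho\in(0,2\sigma_{\max}^{-1})$.

The difficulty of that theorem lies in estimating the decrease of the cost function in one gradient projection step. This estimate is quoted in [10, Lemma 1] from two lines of work. The case $\rho\le\sigma_{\max}^{-1}$ is taken from Dostál and Schöberl [7]. Longer steps require a separate analysis, given by Dostál [6] for bound constraints and extended to more general sets by Bouchala, Dostál, and Vodstrčil [4].

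Another route leads through the proximal gradient method. Taylor, Hendrickx, and Glineur [12, Theorem 3.3] found its exact one-step factor for smooth, strongly convex functions, and their result implies the required estimate. They add five weighted inequalities and write the remainder as a sum of three squares, with different formulas in two ranges of $\rho$. For unconstrained problems, this computation was recently reduced to three inequalities and one square [2, Theorem 1]. The estimates of the cost function for the proximal gradient method in [13] and [5] hold under weaker convexity assumptions, but only for $\rho\le\sigma_{\max}^{-1}$ in our notation.

Our aim is to prove the theorem of [10] without any of these estimates. We add to the cost function the affine term defined by the normal vector at the projected point. For the new function, the projected step is an ordinary gradient step, and its effect is read off from the eigenvalues of the Hessian. No case distinction, interpolation inequality, or sum-of-squares identity is needed.

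The contribution is the proof, not the factor, which is that of [12]. The normal vector and the weights in our last inequality also occur in [12], and the contraction of an unconstrained gradient step is classical [11]. The general idea of deriving constrained estimates from unconstrained ones is not new either. It is developed for optimized multistep methods in [3], and a different one-step estimate for convex functions is approached through an unconstrained step in [14, Lemma 1].

Section 2 introduces the dual problem and proves the one-step estimate. Section 3 contains the algorithm and the convergence theorem, and Section 4 comments on the scope of the argument. The inner solver is listed in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $I$ for the identity matrix. For a symmetric, positive definite matrix $A$, we put $\|v\|_A^2=v^\top Av$ and denote its extreme eigenvalues by $0<\sigma_{\min}\le\sigma_{\max}$. For an index set $\mathcal A$, the symbols $v_{\mathcal A}$ and $A_{\mathcal{AA}}$ stand for the corresponding subvector and principal submatrix. As in [10], the arithmetic is exact.

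## 2 Dual contact problem with Tresca friction

Let $A\in\mathbb R^{2m\times 2m}$ be symmetric and positive definite, $b\in\mathbb R^{2m}$, and $g\in\mathbb R^m_+$. Put

$$
q(\lambda)=\tfrac12\lambda^\top A\lambda-\lambda^\top b,\qquad r(\lambda)=\nabla q(\lambda)=A\lambda-b,
$$

$$
\Lambda=\{\lambda\in\mathbb R^{2m}:\ \lambda_i\ge0,\ |\lambda_{i+m}|\le g_i,\ i=1,\dots,m\}.
$$

The dual contact problem is to find

$$
\lambda^*=\arg\min q(\lambda)\quad\text{subject to }\lambda\in\Lambda. \tag{2.1}
$$

Here $\lambda$ collects the normal and tangential contact multipliers, and $g$ contains the slip bounds. The mechanical origin of $A$ and $b$, described in [10, Section 2], plays no role below.

As $\Lambda$ is non-empty, closed, and convex, $\lambda^*$ exists and is unique. It satisfies $r(\lambda^*)^\top(\lambda-\lambda^*)\ge0$ for all $\lambda\in\Lambda$, so that

$$
q(\lambda)-q(\lambda^*)=r(\lambda^*)^\top(\lambda-\lambda^*)+\tfrac12\|\lambda-\lambda^*\|_A^2\ \ge\ \tfrac12\sigma_{\min}\|\lambda-\lambda^*\|^2\quad\forall\lambda\in\Lambda. \tag{2.2}
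$$

The Euclidean projection $P_\Lambda$ onto $\Lambda$ obeys the usual inequality

$$
(y-P_\Lambda(y))^\top(v-P_\Lambda(y))\le0\quad\forall y\in\mathbb R^{2m},\ v\in\Lambda. \tag{2.3}
$$

For $\rho\in(0,2\sigma_{\max}^{-1})$, let

$$
\theta=\theta(\rho)=\max\{1-\rho\sigma_{\min},\ \rho\sigma_{\max}-1\}\in[0,1).
$$

Every eigenvalue $\sigma$ of $A$ satisfies $|1-\rho\sigma|\le\theta$. Expanding $v$ in an orthonormal basis of eigenvectors of $A$, we get

$$
\|(I-\rho A)v\|_A\le\theta\,\|v\|_A\quad\forall v\in\mathbb R^{2m}. \tag{2.4}
$$

The following lemma carries the whole analysis.

**Lemma 1** *Let $\lambda\in\Lambda$, $\rho\in(0,2\sigma_{\max}^{-1})$, and $\mu=P_\Lambda(\lambda-\rho r(\lambda))$. Then*

$$
q(\mu)-q(\lambda^*)\le\theta^2\,\big(q(\lambda)-q(\lambda^*)\big). \tag{2.5}
$$

*Proof* Define the vector $s$ and the function $h$ by

$$
\mu=\lambda-\rho\,(r(\lambda)+s),\qquad h(v)=q(v)+s^\top(v-\mu).
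$$

Then $h(\mu)=q(\mu)$, and (2.3) with $y=\lambda-\rho r(\lambda)$ says that $h\le q$ on $\Lambda$.

The function $h$ is quadratic with the Hessian $A$. Let $z$ be its minimizer on the whole space, so that

$$
\nabla h(v)=A(v-z),\qquad h(v)-h(z)=\tfrac12\|v-z\|_A^2.
$$

Since $\mu=\lambda-\rho\nabla h(\lambda)$, we have $\mu-z=(I-\rho A)(\lambda-z)$. Hence (2.4) gives $h(\mu)-h(z)\le\theta^2(h(\lambda)-h(z))$. Using $h(\lambda)\le q(\lambda)$ and $h(z)\le h(\lambda^*)\le q(\lambda^*)$, we conclude that

$$
q(\mu)=h(\mu)\le\theta^2h(\lambda)+(1-\theta^2)\,h(z)\le\theta^2q(\lambda)+(1-\theta^2)\,q(\lambda^*).
$$

This is (2.5). □

## 3 Globally convergent algorithm

We recall the algorithm of [10, Section 5]. Its stopping test uses the reduced gradient

$$
\widetilde r_\rho(\lambda)=\rho^{-1}\big(\lambda-P_\Lambda(\lambda-\rho r(\lambda))\big).
$$

The inner solver $\mathrm{CGM}_{feas}$ applies the conjugate gradient method to the components in an index set $\mathcal A$. If a step would leave $\Lambda$, the solver shortens it and stops; see the Appendix.

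**Algorithm GISSNM**

Choose $\lambda^0\in\Lambda$, $\varepsilon\ge0$, $\rho\in(0,2\sigma_{\max}^{-1})$, and $r_{tol},c_{fact}\in(0,1)$. Put $tol^0=r_{tol}/c_{fact}$. For $k=0,1,\dots$, do the following.

(*Step 1*) Put $err^k=\|\widetilde r_\rho(\lambda^k)\|$. If $err^k\le\varepsilon$, stop and return $\lambda^k$.

(*Step 2*) Put $y=\lambda^k-\rho r(\lambda^k)$ and $\mathcal A=\{i\le m: y_i\ge0\}\cup\{i+m: 1\le i\le m,\ |y_{i+m}|\le g_i\}$.

(*Step 3.1*) $tol^{k+1}=\min\{r_{tol}\,err^k/err^0,\ c_{fact}\,tol^k\}$.

(*Step 3.2*) $\lambda^{k+1,0}=P_\Lambda(y)$.

(*Step 3.3*) $\lambda^{k+1}=\mathrm{CGM}_{feas}(A,b,\mathcal A,\lambda^{k+1,0},tol^{k+1})$.

We use one classical fact about conjugate gradients [8]. For a symmetric, positive definite system of order $l$, the steps are well defined while the residual is non-zero, and the residual vanishes after at most $l$ steps.

**Lemma 2** *For every index set $\mathcal A$, every $x^0\in\Lambda$, and every $tol>0$, the routine $\mathrm{CGM}_{feas}(A,b,\mathcal A,x^0,tol)$ terminates and returns a point $x\in\Lambda$ with $q(x)\le q(x^0)$.*

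*Proof* The loop is the conjugate gradient method for a system with the matrix $A_{\mathcal{AA}}$, so it ends after at most $|\mathcal A|$ steps. Each step minimizes $q$ along a line through the current iterate. Therefore, $q\le q(x^0)$ at all iterates and, by convexity, on the segments between them. The returned point is feasible by construction and is either an iterate or a point of such a segment. □

The factor appearing in [10] is

$$
\eta(\rho)=\begin{cases}1-\rho\sigma_{\min}&\text{for }\rho\in(0,\sigma_{\max}^{-1}],\\[2pt] 1-(2\sigma_{\max}^{-1}-\rho)\sigma_{\min}&\text{for }\rho\in[\sigma_{\max}^{-1},2\sigma_{\max}^{-1}).\end{cases}
$$

It is the larger of the two displayed expressions. Since

$$
\rho\sigma_{\max}-1=1-(2\sigma_{\max}^{-1}-\rho)\sigma_{\max}\le1-(2\sigma_{\max}^{-1}-\rho)\sigma_{\min},
$$

we have $0\le\theta\le\eta(\rho)<1$, and consequently

$$
\theta^2\le\eta(\rho)^2\le\eta(\rho). \tag{3.1}
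$$

The next theorem contains [10, Theorem 3].

**Theorem 1** *Let $\lambda^0\in\Lambda$, $\varepsilon=0$, $\rho\in(0,2\sigma_{\max}^{-1})$, and $r_{tol},c_{fact}\in(0,1)$. Then Algorithm GISSNM is well defined and generates a sequence $\{\lambda^k\}\subset\Lambda$ with the following properties:*

*(i) the values $q(\lambda^k)$ decrease strictly, and*

$$
q(\lambda^{k+1})-q(\lambda^*)\le\theta^2\big(q(\lambda^k)-q(\lambda^*)\big)\le\eta(\rho)\big(q(\lambda^k)-q(\lambda^*)\big); \tag{3.2}
$$

*(ii) a finite sequence $\{\lambda^k\}$ ends at $\lambda^*$;*

*(iii) with $C=\sqrt{2(q(\lambda^0)-q(\lambda^*))/\sigma_{\min}}$, every iterate satisfies*

$$
\|\lambda^k-\lambda^*\|\le C\,\theta^k\le C\,\eta(\rho)^{k/2}, \tag{3.3}
$$

*so that an infinite sequence $\{\lambda^k\}$ converges to $\lambda^*$ R-linearly.*

*Proof* Step 3.1 is reached only when $err^0>0$ and $err^k>0$, so the tolerances are defined and positive. By Lemma 2, each $\lambda^{k+1}$ is defined, belongs to $\Lambda$, and satisfies $q(\lambda^{k+1})\le q(\lambda^{k+1,0})$. Lemma 1 with $\lambda=\lambda^k$ and $\mu=\lambda^{k+1,0}$, together with (3.1), now gives (3.2).

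In the notation of Lemma 1, the stopping test reads $\mu=\lambda$. If it holds, then (2.5) and $\theta<1$ force $\lambda=\lambda^*$. Conversely, $\lambda=\lambda^*$ in (2.5) forces $\mu=\lambda^*$. Thus the algorithm stops exactly when $\lambda^k=\lambda^*$, which proves (ii). At every other iterate $q(\lambda^k)>q(\lambda^*)$, so the decrease in (3.2) is strict. This proves (i).

Finally, (2.2) and repeated use of (3.2) yield

$$
\tfrac12\sigma_{\min}\|\lambda^k-\lambda^*\|^2\le q(\lambda^k)-q(\lambda^*)\le\theta^{2k}\big(q(\lambda^0)-q(\lambda^*)\big).
$$

In view of (3.1), this is (3.3). □

*Remark 1* Let $\kappa=\sigma_{\max}/\sigma_{\min}$. The factor $\theta^2$ is smallest for $\rho=2/(\sigma_{\min}+\sigma_{\max})$, where it equals $((\kappa-1)/(\kappa+1))^2$. The smallest value of $\eta$ is $1-\kappa^{-1}$.

*Remark 2* The factor $\theta^2$ in (3.2) is attained whenever $\lambda^*$ is an interior point of $\Lambda$. In that case $b=A\lambda^*\neq0$. Take an eigenpair $(\sigma,e)$ of $A$ with $|1-\rho\sigma|=\theta$, and put $\lambda^0=\lambda^*+te$. For small $t>0$, we have $\lambda^{1,0}=\lambda^*+t(1-\rho\sigma)e$, and this point already meets the inner tolerance $tol^1=r_{tol}$. Hence $\lambda^1=\lambda^{1,0}$, and the first inequality in (3.2) is an equality for $k=0$.

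## 4 Conclusions and comments

The convergence theorem of [10] follows from the projection inequality (2.3) and the eigenvalue bound (2.4). Lemma 1 uses only that $\Lambda$ is non-empty, closed, and convex. The estimates (3.2) and (3.3) therefore hold on any such set, for any inner solver that preserves feasibility and does not increase $q$. This includes the products of half-lines and discs arising from Tresca friction in 3D. The argument says nothing about steplengths $\rho\ge2\sigma_{\max}^{-1}$, Coulomb friction, or the variant ISSNM of [10], whose iterates may be infeasible.

The construction of $h$ does not require a quadratic cost. Let $F=f+\varphi$, where $f$ is strongly convex with a Lipschitz gradient and $\varphi$ is proper, closed, and convex. A proximal gradient step from $\lambda\in\operatorname{dom}\varphi$ has the form $\mu=\lambda-\rho(\nabla f(\lambda)+s)$ with $s\in\partial\varphi(\mu)$. The function

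$$
h(v)=f(v)+\varphi(\mu)+s^\top(v-\mu)
$$

has the same smoothness and strong convexity constants as $f$. It satisfies $h\le F$, $h(\mu)=F(\mu)$, and $\mu=\lambda-\rho\nabla h(\lambda)$. The last line of the proof of Lemma 1 then shows that [12, Theorem 3.3] follows from its own unconstrained case, for which a short proof is available in [2].

## Appendix

**(A1)** The routine $\mathrm{CGM}_{feas}(A,b,\mathcal A,x^0,tol)$ of [10] takes $x^0\in\Lambda$. The components of the direction $p$ outside $\mathcal A$ are kept equal to zero.

1. Put $r=Ax^0-b$, $p_{\mathcal A}=r_{\mathcal A}$, and $j=0$.
2. While $\|r_{\mathcal A}\|>tol\,\|b\|$ and $x^j\in\Lambda$, compute in turn
$$
w=Ap,\qquad \alpha=\frac{r^\top p}{p^\top w},\qquad x^{j+1}=x^j-\alpha p,\qquad r\leftarrow r-\alpha w,
$$
$$
\gamma=\frac{r_{\mathcal A}^\top w_{\mathcal A}}{p^\top w},\qquad p_{\mathcal A}\leftarrow r_{\mathcal A}-\gamma p_{\mathcal A},\qquad j\leftarrow j+1.
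$$
3. If $x^j\in\Lambda$, return $x^j$. Otherwise, return $\alpha_fx^j+(1-\alpha_f)x^{j-1}$, where
$$
\alpha_f=\max\{\alpha\in[0,1):\ \alpha x^j+(1-\alpha)x^{j-1}\in\Lambda\}.
$$

In the latter case, $j\ge1$ and $x^{j-1}\in\Lambda$. The maximum exists because $\Lambda$ is closed and $x^j\notin\Lambda$.

**(A2)** The manuscript of [10] prints a minus sign before $(1-\alpha)$ and $(1-\alpha_f)$ in the last step. We read it as a misprint, since the accompanying text specifies the longest feasible step in the last conjugate gradient direction, which is the point given above.
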